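# BECK-TYPE THEOREM FOR THE WEAK TOPOLOGY AND LAWS OF LARGE NUMBERS IN SET-VALUED INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the separable Banach spaces in which the averages of every independent centered sequence with bounded variances converge weakly almost everywhere. We also show that this law holds along subsequences exactly when the space does not contain $\ell^1$, and that its analogue for the support functions of convex weakly compact random sets holds exactly when the dual is separable. The three classes of spaces are different.

*Mathematics Subject Classification.* Primary 60B12, 46B09, 28B20.

*Key words and phrases.* B-convexity, James tree space, law of large numbers, linear topology, multifunction, slice topology, tight, weak topology.

## 1. Introduction

Let $E$ be a separable Banach space and let $A_n=\frac1n\sum_{k=1}^n u_k$ be the averages of an independent centered sequence in $L^1_E(\mu)$ with $\sup_n\mathbb E\|u_n\|^2<\infty$. Beck [2] proved that $\|A_n\|\to0$ a.e. for all such sequences if and only if $E$ is B-convex. On the other hand, in every space, $\langle x^*,A_n\rangle\to0$ outside a negligible set depending on $x^*\in E^*$. Between these two statements lies the strong law for the weak topology:

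(\*) for almost all $\omega\in\Omega$, the sequence $(A_n(\omega))$ converges weakly to $0$.

This law holds if $E$ is B-convex or if $E^*$ is separable, and it fails in $\ell^1$. We know of no earlier characterization of the spaces in which it holds. In general spaces one usually assumes tightness of the summands, as Daffer and Taylor [8] did for the norm topology. Under a weak tightness condition, Castaing and Saadoune [5, Proposition 4.3] obtained a law for convex weakly compact random sets. It gives convergence in mean, against each test function, for the averages of a subsequence. Here we ask for pointwise convergence with a single negligible set, and we determine the spaces in which no tightness assumption is needed. We use the usual notion of independence and a moment condition on the norms, whereas [5] uses scalar versions of both.

In Section 3 we show that (\*) holds for a given sequence if and only if the laws of the *averages* are uniformly tight for the weak topology (Theorem 3.2). Tightness of the summands in the sense of [5] is not enough (Example 3.3).

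Section 4 contains the main result (Theorem 4.2). Each of the following conditions is necessary and sufficient for (\*) to hold for all sequences as above:

- every bounded sequence in $E$ can be given signs so that its averages are weakly Cauchy;
- $E$ contains no infinite tree, of a specified shape, made of $\ell^1_n$-bases;
- for each $\varepsilon>0$, the dual ball is a countable union of sets which are B-convex up to $\varepsilon$, in the sense of Section 2.

In Section 5 we prove that (\*) always holds along subsequences if and only if $E$ does not contain $\ell^1$ (Theorem 5.1). The James tree space satisfies the full law, although it is not B-convex and its dual is not separable. The James–Hagler space satisfies only the subsequence law (Corollary 5.4).

In Section 6 we consider independent convex weakly compact random sets with a common expectation, under the same moment condition. The strong law holds for their support functions exactly when $E^*$ is separable (Theorem 6.2). It holds in the linear topology exactly when, in addition, $E$ is B-convex (Theorem 6.3). Finally, separability of $E^*$ is necessary in the strong law of Hess [14] for the slice topology (Theorem 6.4). For the Hausdorff distance, see [17].

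The trees of Section 4 are a Banach space version of the VCL trees introduced in learning theory by Bousquet, Hanneke, Moran, van Handel and Yehudayoff [4]. The closest precedent we know for Theorem 4.2 is due to Hanneke and Wang [13]: a class of $\{0,1\}$-valued functions can be learned online along every process if and only if it has no infinite VCL tree.

## 2. Notations and terminology

The space $E$ is real and separable, with closed unit ball $B_E$. The dual ball $B^*$ carries the weak\* topology, for which it is compact and metrizable. We fix a sequence $(e_i^*)$ which is dense in $B^*$ for the Mackey topology. A *portion* of $K\subset B^*$ is a nonempty relatively open subset of $K$. We use the seminorms
$$\|x\|_K=\sup_{x^*\in K}|\langle x^*,x\rangle|,\qquad \operatorname{osc}_K(x)=\sup_{x^*,y^*\in K}\langle x^*-y^*,x\rangle .$$
They do not change when $K$ is replaced by its closure.

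The probability space $(\Omega,\mathcal F,\mu)$ is complete and atomless, and $(r_n)$ is a sequence of independent symmetric signs. Put
$$\beta_n(K)=\sup_{x_1,\dots,x_n\in B_E}\mathbb E\Big\|\frac1n\sum_{k=1}^n r_kx_k\Big\|_K,\qquad \beta(K)=\limsup_n\beta_n(K).$$
The space $E$ is *B-convex* if it does not contain the spaces $\ell^1_n$ uniformly. This is equivalent to having some type $p>1$ [19, Chapter 9], and hence to $\beta(B^*)=0$.

We say that $E$ has the *weak Beck property* (WBP) if, for every $\varepsilon>0$, $B^*$ is a countable union of sets $K$ with $\beta(K)\le\varepsilon$. B-convex spaces have the WBP. So do spaces with separable dual, since $\beta(K)$ is at most the norm diameter of $K$. Such coverings are handled by the following standard fact.

**Lemma 2.1.** *Suppose that $\mathcal I$ is a family of subsets of $B^*$ which is stable under taking subsets and closures. Then $B^*$ is a countable union of members of $\mathcal I$ if and only if every nonempty closed subset of $B^*$ has a portion in $\mathcal I$.*

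*Proof.* Necessity follows from Baire's theorem. Conversely, let $G$ be the union of all open sets covered by countably many members of $\mathcal I$. By the Lindelöf property, $G$ is so covered. If $G\ne B^*$, there is an open set $V$ with $\emptyset\neq V\setminus G\in\mathcal I$. But then $V\subset G$, a contradiction. □

A sequence $(u_n)$ in $L^1_E(\mu)$ is *admissible* if it is independent, $(\|u_n\|)$ is uniformly integrable, and
$$\sum_n n^{-p}\,\mathbb E\|u_n\|^p<\infty\quad\text{for some }p\in[1,2].$$
Every independent sequence which is bounded in $L^q_E(\mu)$ for some $q>1$ is admissible. For $c>0$ we write
$$A_n=\frac1n\sum_{k=1}^nu_k,\qquad A_n^c=\frac1n\sum_{k=1}^n1_{\{\|u_k\|\le c\}}u_k,\qquad \rho(c)=\sup_k\mathbb E\big(1_{\{\|u_k\|>c\}}\|u_k\|\big).$$
Thus $\rho(c)\to0$ as $c\to\infty$.

Chung's theorem [7] states that $\frac1n\sum_{k\le n}(\xi_k-\mathbb E\xi_k)\to0$ a.e. for independent real variables with $\sum n^{-p}\mathbb E|\xi_n|^p<\infty$, where $1\le p\le2$. For an admissible sequence we therefore have
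$$\mathbb E\|A_n-A_n^c\|\le\rho(c),\qquad \limsup_n\|A_n-A_n^c\|\le\rho(c)\ \text{ a.e.}\tag{2.1}$$
If the sequence is also centered, then for each fixed $x^*\in E^*$,
$$\langle x^*,A_n\rangle\to0\quad\text{a.e. and in }L^1_{\mathbb R}(\mu).\tag{2.2}$$

On $\mathbb R^n$ we use the norm $|a|=(\frac1n\sum a_k^2)^{1/2}$. For a set $F\subset\mathbb R^n$ with $N$ elements, the subgaussian maximal inequality reads
$$\mathbb E\max_{a\in F}\Big|\frac1n\sum_{k=1}^nr_ka_k\Big|\le\sqrt{\frac{2\log 2N}{n}}\ \max_{a\in F}|a|.\tag{2.3}$$

For multifunctions we follow [5, 6]. The nonempty convex weakly compact sets form $cwk(E)$, and the nonempty convex bounded closed sets form $cbc(E)$. We write $\delta^*(\cdot,C)$ for the support function, $|C|=\sup_{x\in C}\|x\|$, and $D(B,C)=\inf_{x\in B}d(x,C)$ for the gap.

The expectation $\mathbb EX$ of an integrably bounded measurable multifunction is the closure of the set of integrals of its selections. Its support function is $\mathbb E\,\delta^*(\cdot,X)$. No closure is needed if $X$ belongs to the space $\mathcal L^1_{cwk(E)}(\mu)$ of such multifunctions with values in $cwk(E)$. Independence refers to the Effros $\sigma$-algebra, and admissibility is defined with $|X_n|$ in place of $\|u_n\|$.

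A sequence $(C_n)$ in $cbc(E)$ converges to $C\in cbc(E)$

- *scalarly* if $\delta^*(x^*,C_n)\to\delta^*(x^*,C)$ for all $x^*\in E^*$;
- in the *linear topology* $\tau_L$ if, in addition, $d(x,C_n)\to d(x,C)$ for all $x\in E$;
- in the *slice topology* if $D(B,C_n)\to D(B,C)$ for all $B\in cbc(E)$.

Convergence for $\tau_L$ implies slice convergence [3]. The formula $d(x,C)=\sup_{x^*\in B^*}[\langle x^*,x\rangle-\delta^*(x^*,C)]$ gives the following criterion.

(2.4) *If $C_n\to C$ scalarly and $d(x,C_n)\to0$ for all $x$ in a dense subset of $C$, then $C_n\to C$ for $\tau_L$.*

## 3. Weak convergence of averages and tightness

We first need a concentration lemma, which is essentially in [1, 18].

**Lemma 3.1.** *Suppose that $(u_n)$ is admissible and $K\subset B^*$. Then $\|A_n\|_K-\mathbb E\|A_n\|_K\to0$ a.e.*

*Proof.* Changing one summand changes $\|A_n^c\|_K$ by at most $2c/n$. The bounded differences inequality [22] gives
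$$\mu\big(\big|\,\|A_n^c\|_K-\mathbb E\|A_n^c\|_K\big|>t\big)\le2e^{-nt^2/(2c^2)}.$$
By the Borel–Cantelli lemma and (2.1), we get $\limsup_n|\,\|A_n\|_K-\mathbb E\|A_n\|_K|\le2\rho(c)$ a.e. Let $c\to\infty$ along the integers. □

**Theorem 3.2.** *Suppose that $(u_n)$ is admissible and centered, and that $M\subset\mathbb N$ is infinite. Then the following are equivalent:*

(a) *$(A_n(\omega))_{n\in M}$ converges weakly to $0$ for almost all $\omega$.*

(b) *For every $\varepsilon>0$ there is $W\in cwk(E)$ such that $\mu(A_n\in W)\ge1-\varepsilon$ for all $n\in M$.*

(c) *For every $\varepsilon>0$, $B^*$ is a countable union of sets $K$ with $\limsup_{n\in M}\mathbb E\|A_n\|_K\le\varepsilon$.*

*If these conditions fail, then $(A_n(\omega))_{n\in M}$ has no weak limit for almost all $\omega$.*

*Proof.* All limits in $n$ are taken along $M$.

*Step 1.* (a) ⇒ (c). Let $K\subset B^*$ be closed and nonempty, and let $(U_i)$ be a countable base of portions of $K$. Choose $\omega$ such that $A_n(\omega)\to0$ weakly and the conclusion of Lemma 3.1 holds at $\omega$ for every $U_i$. The closed sets
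$$\{x^*\in K:\ |\langle x^*,A_n(\omega)\rangle|\le\varepsilon\ \text{ for all }n\in M,\ n\ge N\}\qquad(N\in\mathbb N)$$
cover $K$. By Baire's theorem one of them contains some $U_i$, and then $\limsup_n\mathbb E\|A_n\|_{U_i}\le\varepsilon$. Lemma 2.1 gives (c).

This argument only requires that $A_n\to0$ weakly on a set which is not negligible. By (2.2) applied to the $e_i^*$, almost everywhere the only possible weak limit is $0$. This proves the last assertion as well.

*Step 2.* (c) ⇒ (a) and (b). Let $(K_{m,j})_j$ be a covering given by (c) for $\varepsilon=1/m$. By Lemma 3.1, outside a single negligible set,
$$\big(\|A_n\|_{K_{m,j}}-1/m\big)^+\to0\quad\text{for all }m,j.\tag{3.2.1}$$
This gives (a).

Now let $\varepsilon>0$. By Egorov's theorem and the tightness of each individual law, there is $\Omega_0$ with $\mu(\Omega_0)\ge1-\varepsilon$ such that each convergence in (3.2.1) is uniform on $\Omega_0$ and each $A_n(\Omega_0)$ is relatively norm compact. If $n_i\to\infty$ in $M$ and $\omega_i\in\Omega_0$, then $A_{n_i}(\omega_i)\to0$ weakly. Hence every sequence in $\bigcup_{n\in M}A_n(\Omega_0)$ has a weakly convergent subsequence. By the theorems of Eberlein–Šmulian and Krein, the closed convex hull of this union is the required set $W$.

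*Step 3.* (b) ⇒ (c). Take $W\in cwk(E)$ with $\mu(A_n\in W)\ge1/2$ for $n\in M$. By Mackey density, the sets
$$K_i=\{x^*\in B^*:\ \sup_{x\in W}|\langle x^*-e_i^*,x\rangle|\le\varepsilon\}$$
cover $B^*$. With probability at least $1/2$ we have $\|A_n\|_{K_i}\le|\langle e_i^*,A_n\rangle|+\varepsilon$. Both $\langle e_i^*,A_n\rangle$ and $\|A_n\|_{K_i}-\mathbb E\|A_n\|_{K_i}$ tend to $0$ in measure. Therefore $\limsup_n\mathbb E\|A_n\|_{K_i}\le\varepsilon$. □

In [5], $(u_n)$ is called *$cwk(E)$-tight* when $\sup_n\mu(u_n\notin\Gamma)$ can be made arbitrarily small by choosing a measurable $cwk(E)$-valued multifunction $\Gamma$. The next example shows that the hypotheses of [5, Proposition 4.3] do not imply (\*). It uses a coding in the style of Maurey and Rosenthal [21].

**Example 3.3.** *There are a compact metrizable space $H$ and a uniformly bounded, independent, centered, $cwk(E)$-tight sequence with values in $E=C(H)$, such that $(A_n(\omega))$ is not weakly null for any $\omega$.*

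*Proof.* Divide $\mathbb N$ into consecutive intervals $I_i$, of cardinalities $m_i$, such that $m_i/\max I_i\to1$. Put $J_i=\{\pm1,\dots,\pm2^im_i\}$, and let $Q$ be the set of pairs $(i,a)$ with $a:I_i\to J_i$. Fix an injection $\varphi:Q\to\mathbb N$ with $\varphi(i,a)>i$. Give $Q$ the order generated by the relations $(i,a)\prec(\varphi(i,a),a')$. The predecessors of $(i,a)$ form a finite chain $P_i$ which depends only on $i$. Distinct members of a chain have distinct first coordinates.

Let $H\subset\{0,1\}^Q$ be the compact set of all chains, with coordinate functions $e_{i,a}\in C(H)$. Let the variables $\xi_k$ be independent, with $\xi_k$ uniform on $J_i$ for $k\in I_i$. Set
$$u_k=\sum_{a(k)=\xi_k}e_{i,a}-\sum_{a(k)=-\xi_k}e_{i,a}\qquad(k\in I_i).$$
These vectors are independent and symmetric, and $\|u_k\|\le1$.

Given $\omega$, put $i_1=1$, $a_l=(\xi_k(\omega))_{k\in I_{i_l}}$ and $i_{l+1}=\varphi(i_l,a_l)$. At the chain $b=\{(i_l,a_l):l\ge1\}$ we have $u_k(\omega)(b)=1$ for all $k\in\bigcup_lI_{i_l}$. Hence $\limsup_nA_n(\omega)(b)=1$.

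To prove tightness, say that $(i,a)$ is *hit* if $a(k)=\pm\xi_k$ for some $k\in I_i$. This has probability at most $2^{-i}$. Fix $q$. For $k\in I_j$, put $v_k=0$ if some $(i,a)\in P_j$ with $i>q$ is hit, and $v_k=u_k$ otherwise. Then $\mu(v_k\ne u_k)\le2^{-q}$.

Suppose that $b\in H$ and $v_k(\omega)(b)\ne0$ for some $k\in I_i$ with $i>q$. Then $b$ contains a hit pair $(i,a)$, and this forces $v_{k'}(\omega)(b)=0$ for all $k'>\max I_i$. So $(v_k(\omega))$ is bounded and pointwise null on $H$, hence weakly null. Take $\Gamma=\overline{co}\{v_k:k\ge1\}$. □

## 4. Beck-type theorem for the weak topology

Let $T$ be the set of finite sequences $s=(\theta_1,\dots,\theta_m)$, where $m=|s|\ge0$ and $\theta_j\in\{-1,1\}^j$. Let $\delta>0$. A *$\delta$-sign tree* in $E$ is a family
$$x_{s,k}\in B_E\qquad(s\in T,\ 1\le k\le|s|+1)$$
such that, for every $\theta\in\prod_{j\ge1}\{-1,1\}^j$, there is $x^*\in B^*$ with
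$$\theta_j(k)\,\langle x^*,x_{(\theta_1,\dots,\theta_{j-1}),k}\rangle\ge\delta\qquad(1\le k\le j<\infty).\tag{4.1}$$
By the Hahn–Banach theorem, this says that the convex hull of the signed vectors along any branch is at distance at least $\delta$ from the origin. In particular each node carries an $\ell^1_n$-basis with lower constant $\delta$, and a choice of signs for that basis selects the next node.

We use the following theorem of Mendelson and Vershynin [23, Theorem 1]. For $F\subset[-1,1]^n$, let $v(F,t)$ be the largest cardinality of a set $I\subset\{1,\dots,n\}$ admitting levels $(h_i)_{i\in I}$ with this property: for every $\theta\in\{-1,1\}^I$, some $a\in F$ satisfies $\theta_i(a_i-h_i)\ge t$ for all $i\in I$.

**Entropy theorem.** *There are absolute constants $\kappa,\kappa'>0$ such that, for $0<t<1$, every $F\subset[-1,1]^n$ is covered by at most $(2/t)^{\kappa'v(F,\kappa t)}$ balls of radius $t$ for the norm $|\cdot|$.*

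**Lemma 4.1.** *Suppose that $U\subset B^*$ and $\beta(U)>\varepsilon>0$. Put $\delta=\kappa\varepsilon/4$. Then for every $m$ there are $x_1,\dots,x_m\in B_E$ such that all the sets*
$$\{x^*\in U:\ \theta_k\langle x^*,x_k\rangle>\delta\ \text{ for }1\le k\le m\},\qquad\theta\in\{-1,1\}^m,$$
*are nonempty.*

*Proof.* Let $t=\varepsilon/2$. For $z_1,\dots,z_n\in B_E$, consider $F=\{(\langle x^*,z_k\rangle)_{k\le n}:x^*\in U\}$. Cover it by $N\le(2/t)^{\kappa'v(F,\kappa t)}$ balls of radius $t$ which meet $F$. Their centers have norm at most $2$, so (2.3) gives
$$\mathbb E\Big\|\frac1n\sum_{k=1}^nr_kz_k\Big\|_U\le t+2\sqrt{\frac{2\log2N}{n}} .$$
Since $\beta(U)>t$, the numbers $v(F,\kappa t)$ are unbounded as $n$ and the $z_k$ vary.

The corresponding levels lie in $[-1,1]$. By the pigeonhole principle we therefore find $z_1,\dots,z_{2m}\in B_E$ and levels with $|h_i-h_j|<\kappa t$, such that every system
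$$\sigma_i(\langle x^*,z_i\rangle-h_i)\ge\kappa t\quad(1\le i\le2m),\qquad\sigma\in\{-1,1\}^{2m},$$
has a solution in $U$. Put $x_k=(z_{2k}-z_{2k-1})/2$. Given $\theta$, solve the system with $\sigma_{2k}=\theta_k$ and $\sigma_{2k-1}=-\theta_k$. The solution satisfies $\theta_k\langle x^*,x_k\rangle>\kappa t/2=\delta$ for all $k$. □

We can now prove the main result.

**Theorem 4.2.** *For a separable Banach space $E$, the following are equivalent:*

(a) *For every admissible centered sequence in $L^1_E(\mu)$, $(A_n(\omega))$ converges weakly to $0$ for almost all $\omega$.*

(b) *For every bounded sequence $(y_n)$ in $E$, there are signs $\sigma_n=\pm1$ such that $(\frac1n\sum_{k=1}^n\sigma_ky_k)$ is weakly Cauchy.*

(c) *$E$ contains no $\delta$-sign tree, for any $\delta>0$.*

(d) *$E$ has the WBP.*

*Proof.* *Step 1.* (a) ⇒ (b). Apply (a) to $u_n=r_ny_n$.

*Step 2.* (b) ⇒ (c). Suppose that $(x_{s,k})$ is a $\delta$-sign tree. We arrange nodes in rapidly growing blocks, a device also used in [13]. Enumerate $T$ as $(s_i)_{i\ge1}$ and put $N_0=0$. Choose inductively an extension $t_i$ of $s_i$ with $|t_i|\ge iN_{i-1}$, and set
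$$N_i=N_{i-1}+|t_i|+1,\qquad y_{N_{i-1}+k}=x_{t_i,k}\quad(1\le k\le|t_i|+1).$$

Let $(\sigma_n)$ be any sequence of signs, and let $\sigma^{(i)}\in\{-1,1\}^{|t_i|+1}$ be its restriction to $(N_{i-1},N_i]$. Put $i_1=1$, and define $i_{l+1}$ by requiring that $s_{i_{l+1}}$ be $t_{i_l}$ followed by $(-1)^l\sigma^{(i_l)}$. The nodes $s_{i_l}$ increase strictly. So they determine a branch, and $i_l\to\infty$.

Let $x^*$ satisfy (4.1) for this branch. For $i=i_l$ and $N_{i-1}<n\le N_i$ we have $(-1)^l\sigma_n\langle x^*,y_n\rangle\ge\delta$. Hence
$$(-1)^l\Big\langle x^*,\frac1{N_i}\sum_{n=1}^{N_i}\sigma_ny_n\Big\rangle\ge\delta-\frac{2N_{i-1}}{N_i}\ge\delta-\frac2{i}\qquad(i=i_l).$$
The averages are therefore not weakly Cauchy, whatever the signs.

*Step 3.* (c) ⇒ (d). Suppose that the WBP fails. By Lemma 2.1 there are $\varepsilon>0$ and a nonempty closed $K\subset B^*$ such that $\beta(U)>\varepsilon$ for every portion $U$ of $K$. Put $U_\emptyset=K$. Given a portion $U_s$ with $s\in T$, apply Lemma 4.1 to it with $m=|s|+1$. This yields vectors $x_{s,k}$ such that, for every $\theta\in\{-1,1\}^m$,
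$$U_{(s,\theta)}=\{x^*\in U_s:\ \theta(k)\langle x^*,x_{s,k}\rangle>\delta\ \text{ for }1\le k\le m\}$$
is again a portion of $K$. The constant $\delta=\kappa\varepsilon/4$ does not depend on $s$. Along any branch, the closures of the $U_s$ have a common point by compactness, and this point satisfies (4.1). So $(x_{s,k})$ is a $\delta$-sign tree.

*Step 4.* (d) ⇒ (a). Let $(u_n)$ be admissible and centered. On a product space, take $(r_n)$ independent of $(u_n)$. We apply the symmetrization inequality [19, Lemma 6.3], truncate at level $c$, and integrate first in the signs. For every $K\subset B^*$ this gives
$$\mathbb E\|A_n\|_K\le2\,\mathbb E\Big\|\frac1n\sum_{k=1}^nr_ku_k\Big\|_K\le2c\,\beta_n(K)+2\rho(c).\tag{4.2.1}$$
Given $\varepsilon>0$, choose $c$ with $\rho(c)\le\varepsilon/4$. Then cover $B^*$ by countably many sets with $\beta(K)\le\varepsilon/(4c)$. By (4.2.1), condition (c) of Theorem 3.2 holds with $M=\mathbb N$, and (a) follows. □

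**Remarks.** (1) Step 1 uses only the sequences $(r_ny_n)$. Thus (a) is unchanged if it is restricted to uniformly bounded sequences, or to sequences with bounded variances. By Theorem 3.2, it is also equivalent to the uniform weak tightness of the averages of every admissible centered sequence.

(2) Conditions (a), (b) and (c) involve only separable subspaces. They are therefore equivalent in every Banach space, for Bochner integrable functions.

## 5. Convergence along subsequences and tree spaces

Suppose that every subsequence of $(A_n)$ has a further subsequence converging to $0$ a.e. in norm. By Lemma 3.1, the whole sequence then converges a.e. in norm. We shall see that the corresponding statement for the weak topology is false.

We use Rosenthal's theorem [24]: a bounded sequence has a subsequence which is either weakly Cauchy or equivalent to the unit vector basis of $\ell^1$.

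**Theorem 5.1.** *For a separable Banach space $E$, the following are equivalent:*

(a) *$E$ contains no isomorphic copy of $\ell^1$.*

(b) *For every admissible centered sequence in $L^1_E(\mu)$ and every infinite $M\subset\mathbb N$, there is an infinite $L\subset M$ such that $(A_n(\omega))_{n\in L}$ converges weakly to $0$ for almost all $\omega$.*

*Proof.* Suppose that $(y_n)$ is equivalent to the basis of $\ell^1$. The averages of $(r_ny_n)$ are bounded away from $0$ in norm. By Schur's theorem they have no weakly null subsequence, so (b) fails.

Now assume (a) and fix $\varepsilon>0$. For infinite $L\subset\mathbb N$, let $\mathcal I(L)$ be the family of sets $K\subset B^*$ with $\limsup_{n\in L}\mathbb E\|A_n\|_K\le\varepsilon$. Let $G(L)$ be the largest open set covered by countably many members of $\mathcal I(L)$. If $L'\setminus L$ is finite, then $G(L')\supset G(L)$. It suffices to find $L\subset M$ with $G(L)=B^*$. A diagonal extraction over $\varepsilon=1/j$ and Theorem 3.2 then give (b).

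*Step 1.* Let $(V_i)$ be a countable base of $B^*$ and put $L_0=M$. Choose an infinite $L_i\subset L_{i-1}$ with $V_i\subset G(L_i)$ if there is one, and put $L_i=L_{i-1}$ otherwise. Take an infinite $L\subset M$ such that every $L\setminus L_i$ is finite.

Suppose that $L'\subset L$ is infinite and $V_i\subset G(L')$. Then $L'\cap L_{i-1}$ was a possible choice at stage $i$, so $V_i\subset G(L_i)\subset G(L)$. Hence
$$G(L')=G(L)\quad\text{for every infinite }L'\subset L.\tag{5.1.1}$$

Assume that $K=B^*\setminus G(L)$ is nonempty. Every portion $U=V\cap K$, with $V$ open, satisfies
$$\liminf_{n\in L}\mathbb E\|A_n\|_U>\varepsilon.\tag{5.1.2}$$
Indeed, otherwise $U\in\mathcal I(L')$ for some infinite $L'\subset L$. Then $V\subset G(L')$, contrary to (5.1.1).

*Step 2.* Choose $c$ with $\rho(c)\le\varepsilon/4$ and put $\eta=\varepsilon/(2c)$. For a portion $U$ of $K$ and any $x^*\in U$,
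$$\|A_n\|_U\le|\langle x^*,A_n\rangle|+\operatorname{osc}_U(A_n^c)+2\|A_n-A_n^c\|.$$
By (2.1), (2.2) and (5.1.2), we get $\liminf_{n\in L}\mathbb E\operatorname{osc}_U(A_n^c/c)>\eta$. The vectors $A_n^c/c$ take values in $B_E$. Consequently, for any portions $U_1,\dots,U_N$ of $K$, there is $x\in B_E$ with
$$\frac1N\sum_{i=1}^N\operatorname{osc}_{U_i}(x)>\eta.\tag{5.1.3}$$

*Step 3.* We finish with the argument behind the strong regularity of duals of spaces not containing $\ell^1$ (see [10]). Fix a metric for $B^*$ and put $U_\emptyset=K$. Given portions $U_s$ for $s\in\{-1,1\}^{m-1}$, choose $x_m\in B_E$ by (5.1.3). In each $U_s$ take two points which nearly realize $\operatorname{osc}_{U_s}(x_m)$. Small neighbourhoods of these points give portions $U_{(s,1)},U_{(s,-1)}\subset U_s$, of metric diameter at most $1/m$, such that
$$2^{1-m}\sum_s\Big(\inf_{x^*\in U_{(s,1)}}\langle x^*,x_m\rangle-\sup_{x^*\in U_{(s,-1)}}\langle x^*,x_m\rangle\Big)>\eta.$$

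For $\theta\in\{-1,1\}^{\mathbb N}$, let $h(\theta)$ be the unique point of $\bigcap_m\overline{U_{(\theta_1,\dots,\theta_m)}}$. The map $h$ is continuous. If $\lambda$ is the uniform product measure, then
$$\int\theta_m\langle h(\theta),x_m\rangle\,d\lambda(\theta)>\eta/2\quad\text{for all }m.\tag{5.1.4}$$
By (a), some subsequence of $(x_m)$ is weakly Cauchy. Along it, $\langle h,x_m\rangle$ converges in $L^1(\lambda)$ by dominated convergence. Since $\int\theta_mg\,d\lambda\to0$ for every $g\in L^1(\lambda)$, this contradicts (5.1.4). Thus $K$ is empty. □

We next examine two classical spaces. A *segment* of the dyadic tree is a set $\{s:a\preceq s\preceq t\}$ or a final part of a branch. It defines the functional $S^*(x)=\sum_{s\in S}x(s)$. The James tree space $JT$ [16] is the completion of the finitely supported functions on the tree for the norm
$$\|x\|=\sup\Big(\sum_iS_i^*(x)^2\Big)^{1/2},$$
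where the supremum is over finite families of pairwise disjoint finite segments.

The dual $JT^*$ is not separable, and it is the norm closed linear span of the set $\Sigma$ of all segment functionals [20]. The space $JT$ contains the James space, which is not B-convex [11].

**Proposition 5.2.** *The space $JT$ has the WBP.*

*Proof.* *Step 1.* Let $\eta>0$ and let $x$ be finitely supported with $\|x\|\le1$. Call a finite segment *large* if $|S^*(x)|>\eta$. We claim that some set of at most $\eta^{-2}$ nodes meets every large segment.

Choose a large segment whose first node has maximal depth. Mark that node and discard all segments containing it. Repeat with the remaining large segments. If a segment meets a chosen one and starts no deeper, it contains the first node of the chosen one. So the chosen segments are pairwise disjoint, and the process stops after at most $\eta^{-2}$ steps. The marked nodes prove the claim.

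*Step 2.* Let $f_t$ be the functional of the segment from the root to $t$. Then $\|x\|_\Sigma\le2\sup_t|f_t(x)|$.

Take finitely supported $x_1,\dots,x_n$ in the unit ball. Let $F$ consist of the root and all nodes marked for these vectors. For a node $t$, let $t'$ be the last node of $F$ on the path from the root to $t$. Then $|f_t(x_k)-f_{t'}(x_k)|\le\eta$ for all $k$. By (2.3) and the density of finitely supported vectors,
$$\beta_n(\Sigma)\le2\eta+2\sqrt{\frac{2\log(2+2n\eta^{-2})}{n}}.$$
Hence $\beta(\Sigma)=0$. For $\varepsilon>0$, the sets
$$K_m=B^*\cap\big(m\,co(\Sigma\cup-\Sigma)+\varepsilon B^*\big)\qquad(m\in\mathbb N)$$
cover $B^*$, and $\beta(K_m)\le m\beta(\Sigma)+\varepsilon=\varepsilon$. □

**Proposition 5.3.** *Suppose that $E$ has the WBP and $E^*$ has the Schur property. Then $E^*$ is separable.*

*Proof.* Otherwise $B^*$ contains an uncountable set $\Delta$ whose points are at mutual norm distances bounded away from $0$. The WBP gives uncountable sets $\Delta\supset\Delta_1\supset\Delta_2\supset\cdots$ with $\beta(\Delta_m)\le1/m$. Choose distinct points $x_m^*\in\Delta_m$. By the Schur property they have no weakly Cauchy subsequence. So there are $\gamma>0$ and a subsequence such that
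$$\Big\|\sum_ia_ix^*_{m_i}\Big\|\ge\gamma\sum_i|a_i|$$
for all finitely supported $(a_i)$.

Fix $m$ and $n$. Take $2^n$ terms of this subsequence lying in $\Delta_m$, and label them $y_\theta^*$ with $\theta\in\{-1,1\}^n$. Helly's theorem gives $x_1,\dots,x_n\in B_E$ with $\langle y^*_\theta,x_k\rangle=\gamma\theta_k/2$ for all $\theta$ and $k$. Thus $\beta_n(\Delta_m)\ge\gamma/2$ for all $m$ and $n$, which is impossible when $1/m<\gamma/2$. □

The James–Hagler space $JH$ is separable and does not contain $\ell^1$. Its dual is not separable and has the Schur property [12].

**Corollary 5.4.** *For separable Banach spaces,*
$$E^*\text{ is separable or }E\text{ is B-convex}\ \Longrightarrow\ E\text{ has the WBP}\ \Longrightarrow\ E\not\supset\ell^1,$$
*and neither implication can be reversed.*

*Proof.* The first implication was noted in Section 2. The second follows from Theorems 4.2 and 5.1. By Propositions 5.2 and 5.3, the converses fail for $JT$ and $JH$ respectively. □

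**Comments.** (1) There is thus a bounded sequence $(y_n)$ in $JH$ whose signed averages diverge weakly for every choice of signs. Yet every subsequence of the averages of $(r_ny_n)$ has a further subsequence which is weakly null a.e.

(2) If $E$ has the Dunford–Pettis property and does not contain $\ell^1$, then $E^*$ has the Schur property [9]. So a separable space with the Dunford–Pettis property has the WBP if and only if its dual is separable.

## 6. Applications: strong laws for convex random sets

For random sets the WBP is no longer sufficient. The obstruction comes from a dyadic tree of the kind used by Stegall [25].

**Lemma 6.1.** *Suppose that $E^*$ is not separable. Then there are $\delta>0$ and a nonempty closed $K\subset B^*$ with the following property. For every portion $U$ of $K$ and every $\eta>0$, there is a measurable $v:\Omega\to B_E$ with finite range such that*
$$\sup_{x^*\in B^*}\mathbb E|\langle x^*,v\rangle|\le\eta\qquad\text{and}\qquad\sup_{x^*\in U}\langle x^*,v(\omega)\rangle>\delta\ \text{ for all }\omega.$$

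*Proof.* By Lemma 2.1 there are $\delta>0$ and a nonempty closed $K$ all of whose portions have norm diameter greater than $4\delta$. Put $U_\emptyset=U$. Given a portion $U_s$, where $s$ is a finite sequence of signs, choose $x_s\in B_E$ and $a_s\in[-1,1]$ such that both sets
$$U_{(s,\pm1)}=\{x^*\in U_s:\ \pm(\langle x^*,x_s\rangle-a_s)>2\delta\}$$
are nonempty. They are again portions. For $\theta$ uniformly distributed on $\{-1,1\}^N$, put
$$w(\theta)=\frac1N\sum_{j=1}^N\theta_jx_{(\theta_1,\dots,\theta_{j-1})},\qquad a(\theta)=\frac1N\sum_{j=1}^N\theta_ja_{(\theta_1,\dots,\theta_{j-1})}.$$
Then $\langle x^*,w(\theta)\rangle>2\delta+a(\theta)$ for $x^*\in U_\theta$. By orthogonality, $\mathbb Ea^2\le1/N$ and $\mathbb E\langle x^*,w\rangle^2\le1/N$ for all $x^*\in B^*$.

For $N\ge2/\delta^2$, the event $\{|a|\le\delta\}$ has probability at least $1/2$. Let $v$ have the law of $w$ conditioned on this event, and take only the corresponding values. It satisfies the second requirement, and $\mathbb E|\langle x^*,v\rangle|\le2/\sqrt N$ on $B^*$. It remains to take $N$ large. □

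**Theorem 6.2.** *For a separable Banach space $E$, the following are equivalent:*

(a) *$E^*$ is separable.*

(b) *For every admissible sequence $(X_n)$ in $\mathcal L^1_{cwk(E)}(\mu)$ with a common expectation $C$, $\frac1n\sum_{k=1}^nX_k(\omega)$ converges scalarly to $C$ for almost all $\omega$.*

*If (a) fails, there is a uniformly bounded counterexample with norm compact values for which, at every $\omega$, no subsequence of the averages converges scalarly to $C$.*

*Proof.* Assume (a). By Chung's theorem, almost everywhere, $\frac1n\sum_{k\le n}|X_k|$ is bounded and the support functions converge on a countable norm dense subset of $E^*$. They are then equi-Lipschitz, so they converge on all of $E^*$.

Assume that (a) fails, and take $K$ and $\delta$ from Lemma 6.1. We define finite families $\mathcal U_n$ of portions, starting with $\mathcal U_1=\{K\}$. For $U\in\mathcal U_n$, let $v_{n,U}$ be given by the lemma with $\eta=2^{-n}/\operatorname{card}\mathcal U_n$. Let $\mathcal U_{n+1}$ consist of the portions
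$$\{x^*\in U:\langle x^*,y\rangle>\delta\},\qquad U\in\mathcal U_n,\quad y\in v_{n,U}(\Omega).$$
Only the laws and ranges of the $v_{n,U}$ matter, so we may take them independent. Set
$$Y_n=co\big(\{0\}\cup\{v_{n,U}:U\in\mathcal U_n\}\big),\qquad C_n=\mathbb EY_n.$$
Each $C_n$ is a polytope, and $|C_n|\le2^{-n}$. The multifunctions
$$X_n=Y_n+\sum_{m\ne n}C_m$$
are independent and have convex norm compact values. They satisfy $|X_n|\le2$ and have the common expectation $C=\sum_mC_m$.

Fix $\omega$. Put $U_1=K$ and $U_{n+1}=\{x^*\in U_n:\langle x^*,v_{n,U_n}(\omega)\rangle>\delta\}\in\mathcal U_{n+1}$. By compactness there is $x^*\in\bigcap_n\overline{U_n}$. It satisfies $\delta^*(x^*,Y_n(\omega))\ge\delta$ for all $n$. Hence
$$\delta^*(x^*,X_n(\omega))\ge\delta^*(x^*,C)+\delta-2^{-n}\quad\text{for all }n.$$
Averaging these inequalities completes the proof. □

**Theorem 6.3.** *For a separable Banach space $E$, the following are equivalent:*

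(a) *$E$ is B-convex and $E^*$ is separable.*

(b) *For every admissible sequence $(X_n)$ in $\mathcal L^1_{cwk(E)}(\mu)$ with a common expectation $C$,*
$$C=\tau_L\text{-}\lim_n\frac1n\sum_{k=1}^nX_k\quad a.e.$$

*Proof.* Assume (b). Theorem 6.2 shows that $E^*$ is separable. Applied to singletons, (b) gives the strong law in norm for independent centered sequences with bounded variances. So $E$ is B-convex by Beck's theorem.

Assume (a) and fix $x\in C$. Choose selections $w_n$ of $X_n$ with $\mathbb Ew_n=x$. Let $u_n$ be the conditional expectation of $w_n$ given $X_n$. We have $\langle e_i^*,u_n\rangle\le\delta^*(e_i^*,X_n)$ a.e. for all $i$. The support function of a weakly compact convex set is Mackey continuous, so $u_n\in X_n$ a.e.

Since $\|u_n-x\|\le|X_n|+\mathbb E|X_n|$, the sequence $(u_n-x)$ is admissible and centered. Apply (4.2.1) and Lemma 3.1 with $K=B^*$. As $\beta(B^*)=0$, we obtain $\frac1n\sum_{k\le n}u_k\to x$ in norm a.e. Let $x$ run through a countable dense subset of $C$, and use Theorem 6.2 and (2.4). □

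When the values are only bounded and closed, the obstruction already appears for identically distributed sets. The sufficiency part of the next result is essentially due to Hess [14]. The new part is necessity.

**Theorem 6.4.** *For a separable Banach space $E$, the following are equivalent:*

(a) *$E^*$ is separable.*

(b) *For every independent identically distributed sequence $(Z_n)$ of integrably bounded $cbc(E)$-valued multifunctions, the closures of $\frac1n\sum_{k=1}^nZ_k(\omega)$ converge to $\mathbb EZ_1$ for $\tau_L$, for almost all $\omega$.*

(c) *Statement (b) holds with the slice topology in place of $\tau_L$.*

*Proof.* Assume (a). Scalar convergence follows as in Theorem 6.2, with Kolmogorov's law in place of Chung's. The Mosco strong law of Hiai [15], valid in every separable space, implies that almost everywhere each point of $\mathbb EZ_1$ is a norm limit of points of the averages. So (b) follows from (2.4). Also, (b) implies (c).

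Assume that (a) fails. Take $K$ and $\delta$ from Lemma 6.1, and a countable base $(U_i)_{i\ge1}$ of portions of $K$. Let $v_i$ be given by the lemma for $U_i$ and $\eta=2^{-i-1}\delta$. Take independent copies $(v_{n,i})_i$ of the sequence $(v_i)_i$, with the same ranges, and put
$$Z_n=\overline{co}\big(\{0\}\cup\{v_{n,i}:i\ge1\}\big)\subset B_E.$$
Since $\delta^*(x^*,Z_1)\le\sum_i|\langle x^*,v_{1,i}\rangle|$, we have $|\mathbb EZ_1|\le\delta/2$.

Fix $\omega$. Each set $\{x^*\in K:\delta^*(x^*,Z_n(\omega))>\delta\}$ is open in $K$ and meets every $U_i$. By Baire's theorem these sets have a common point $x^*$. The bounded closed convex set
$$B=\{x\in B_E:\langle x^*,x\rangle\ge\delta\}$$
then meets $\frac1n\sum_{k\le n}Z_k(\omega)$ for every $n$, whereas $D(B,\mathbb EZ_1)\ge\delta/2$. So slice convergence fails at every $\omega$. □

**Remark.** The abstract of Terán [26] announces a strong law covering the slice topology in every separable Banach space. Theorem 6.4 shows that, when $E^*$ is not separable, the negligible set in such a law must in general depend on the test set $B$.
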